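# A Short Proof of the Trust Score Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Kim, Guan and Gupta showed that a high (low) trust score certifies agreement (disagreement) with the Bayes-optimal classifier. Their argument rests on Hausdorff rates for a nearest-neighbor filter, derived through seventeen lemmas. We give a self-contained proof from two elementary lemmas. It treats full-dimensional data, manifolds and noisy manifolds together, and its only probabilistic tools are binomial tail bounds. It also improves the term $n^{-1/2d}$ in the rate to $n^{-1/2}$. The original rate theorem is false as printed, so we correct its regularity assumption and its range of $k$, following the works it cites. Counterexamples justify the corrections.

## 1 Introduction

Before acting on a prediction, one would like a check that does not come from the classifier itself. The trust score [1] is such a check. It discards the most isolated training points of each class, then compares the distances from a test point to what remains. Its main guarantee [1, Theorem 4] relates this comparison to the Bayes-optimal classifier, and has since been used to motivate methods in conformal prediction [2].

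Nearly all the work lies in showing that the remaining points approximate a high-density set [1, Theorems 1–3]. The existing argument introduces a $k$-NN density estimator, imports uniform bounds for it, and estimates the unknown density level. It repeats these steps on manifolds and then compares two estimators to handle noise. Eight of its seventeen lemmas are quoted from other papers.

In this paper, we use the fact that the filter keeps a fixed number of points. We choose two deterministic radii. Enough points have $k$ neighbors within the larger radius, and too few have $k$ neighbors within the smaller one. The filter's threshold therefore lies between the two, which settles the fate of every point away from the boundary. No density estimator or VC inequality is needed, and noise adds one term to each of two estimates.

## 2 Related Work

The only earlier proof that we know is the one in [1], which builds on the density bounds of [4, 5]. Our regularity conditions follow Singh, Scott and Nowak [3], whom [1] cites for its own.

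Testing whether a ball of fixed radius holds $k$ points is the cleaning step of Chaudhuri and Dasgupta [6]. Balakrishnan et al. [7] analyze it on manifolds with noise, and observe that only balls centered at sample points and net points matter. Our Lemma 1 is a version of their test, proved directly. Rankings by nearest-neighbor radius under contamination are studied in [8].

Level sets of prescribed mass are estimated with kernel methods in [9, 10]. Lei, Robins and Wasserman [10] control the empirical threshold by assuming that thin bands near the contour have enough mass. Our Lemma 2 serves the same purpose, and derives the mass bound by a standard slicing argument. The view of calibration as selecting an initial segment of a ranking also appears in [11]. Our contribution is to combine these ideas into a direct proof, in which the mass of one band absorbs both sampling error and noise.

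## 3 Algorithms: The Filter and the Trust Score

Both algorithms are from [1]. Write $B(x,r)$ for the closed Euclidean ball, $d(x,A)$ for the distance to a set, and
$$d_H(A,A')=\max\Big\{\sup_{x\in A}d(x,A'),\ \sup_{x\in A'}d(x,A)\Big\}.$$

**Algorithm 1 (Filter).** The inputs are a set $X$ of $n$ points, an integer $k\le n$ and a fraction $\alpha$. Let $r_k(x)$ be the least $r$ with $|X\cap B(x,r)|\ge k$. Let $\varepsilon$ be the $\lceil(1-\alpha)n\rceil$-th smallest of the values $r_k(x)$, $x\in X$. Return $\widehat H=\{x\in X:r_k(x)\le\varepsilon\}$.

All we need about the threshold is that
$$\varepsilon\le r\iff\text{at least }(1-\alpha)n\text{ sample points have }r_k(x)\le r.\tag{1}$$

**Algorithm 2 (Trust score).** Filter each class $\ell$ to obtain $\widehat H_\ell$. Given a classifier $h$ and a point $x$, let $\widetilde h(x)$ minimize $d(x,\widehat H_\ell)$ over $\ell\ne h(x)$. Return
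$$\xi(h,x)=d(x,\widehat H_{\widetilde h(x)})\,/\,d(x,\widehat H_{h(x)}).$$
We write $1/\xi$ for the reversed ratio, and read a ratio with zero denominator as $+\infty$.

## 4 Theoretical Analysis

We state the results here and prove them in Appendices A–C. Let $0\le\eta<\alpha<1$, and let $X$ be an i.i.d. sample from $F=(1-\eta)F_M+\eta F_E$. The signal $F_M$ has a continuous, compactly supported density $f$ with respect to volume on $M$. The noise $F_E$ has a bounded, compactly supported density on $\mathbb R^D$. There are three settings:

- **(i)** $M=\mathbb R^D$, $d=D$ and $\eta=0$.
- **(ii)** $M\subset\mathbb R^D$ is a smooth compact submanifold without boundary, of dimension $1\le d<D$, and $\eta=0$.
- **(iii)** $M$ is as in (ii), and $\eta>0$.

**Definition 1 (High-density set).** Put $\widetilde\alpha=(\alpha-\eta)/(1-\eta)$ and
$$\lambda=\inf\{s\ge0:F_M(f\le s)\ge\widetilde\alpha\},\qquad H=\{x\in M:f(x)\ge\lambda\}.$$
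The *depth* of $x\in M$ is $\sigma(x)=d(x,M\setminus H)-d(x,H)$. Interiors and boundaries are taken in $M$.

### 4.1 Analysis of Algorithm 1

The following conditions say that $f$ crosses the level $\lambda$ at a polynomial rate, that it stays above $\lambda$ inside $H$, and that $H$ has no thin parts.

**Assumption 1 (Regularity).** There are constants $\beta,\check C,\hat C,r_c,r_0,\rho>0$ such that:

1. $\check C|\sigma(x)|^\beta\le|f(x)-\lambda|\le\hat C|\sigma(x)|^\beta$ for all $x\in M$ within $r_c$ of $\partial H$.
2. $f>\lambda$ on the interior of $H$.
3. For $x\in H$ and $0<r<r_0$, some point of $B(x,r)\cap M$ has depth at least $\rho r$.

**Remark 1.** This corrects Assumption 1 of [1]. There, part 1 is printed with $d(x,H)$ in place of $|\sigma(x)|$. The two agree outside $H$, but the printed form forces $f$ to be constant just inside $H$. The thickness condition is printed as $\mathrm{Vol}(B(x,r))\ge\rho r^D$, which says nothing about $H$.

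Parts 2 and 3 follow from conditions [A1] and [B] of [3]. The proof in [1] uses part 3 when it places every point of $H$ within $O(u^{1/\beta})$ of $\{f\ge\lambda+u\}$. Appendix D.1 shows that Algorithm 1 can be inconsistent under the printed assumption. The same is true if part 2 is dropped, or if part 3 is weakened to a volume bound on $B(x,r)\cap H$.

Let $\beta'=\beta$ in setting (i), and $\beta'=\min\{1,\beta\}$ otherwise.

**Theorem 1 (Filter guarantee).** *Under Assumption 1, there is a constant $C$ depending on $F$ and $\alpha$ with the following property. For all $1\le k\le n$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$d_H(H,\widehat H)\le C\Delta,\qquad \Delta:=\sqrt{\frac{\log(5/\delta)}{n}}+\Big(\frac{\log(5n/\delta)}{k}\Big)^{\frac1{2\beta}}+\Big(\frac kn\Big)^{\frac{\beta'}{\beta d}}.$$

**Remark 2.** Fix $\delta$ and let $n\ge2$. If
$$k\le C_u(\log n)^{d/(2\beta'+d)}\,n^{2\beta'/(2\beta'+d)},\tag{2}$$
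then the third term of $\Delta$ is at most a constant times the second, and
$$d_H(H,\widehat H)\lesssim n^{-1/2}+(\log n/k)^{1/2\beta}.$$
This gives Theorems 1–3 of [1], with $n^{-1/2}$ in place of $n^{-1/2d}$.

The range printed in [1] omits the division sign in the exponent of $\log n$. On manifolds it also has $\max\{1,\beta\}$, although [5] and the proof of [1, Lemma 11] call for the minimum. Appendix D.2 shows that [1, Theorem 3] needs both corrections. Theorem 1 itself covers every $k$.

### 4.2 Analysis of Algorithm 2

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^D$ and $2\le|\mathcal Y|<\infty$. Let $h^*(x)$ maximize $\mathbb P(y=\ell\mid x)$ over $\ell$.

**Theorem 2 (Trust score guarantee).** *Suppose each class $\ell$ has probability at least $p>0$, and its conditional distribution satisfies the hypotheses of Theorem 1. Call its high-density set $M_\ell$ and its rate $\Delta_\ell$. Suppose that for some $0<\gamma<1$, all $x\in\mathcal X$ and all labels $i,j$,*
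$$d(x,M_i)<(1-\gamma)\,d(x,M_j)\ \Longrightarrow\ \mathbb P(y=i\mid x)>\mathbb P(y=j\mid x).$$
*Draw $n\ge(8/p)\log(2|\mathcal Y|/\delta)$ labeled points and let $k\le pn/2$. Put $\epsilon_n=C\max_\ell\Delta_\ell$, for a suitable $C$ depending on $\mathcal D,\alpha,\gamma$. Then with probability at least $1-\delta$, for all $x\in\mathcal X$ and all classifiers $h$,*
$$\xi(h,x)<1-\gamma-\frac{\epsilon_n}{d(x,M_{h(x)})+\epsilon_n}\ \Longrightarrow\ h(x)\ne h^*(x),$$
$$\frac1{\xi(h,x)}<1-\gamma-\frac{\epsilon_n}{d(x,M_{\widetilde h(x)})+\epsilon_n}\ \Longrightarrow\ h(x)=h^*(x).$$

**Remark 3.** In [1, Theorem 4], each subtracted fraction is multiplied by a factor of at least $1$, so those implications follow from these. Here $\epsilon_n$ is the Hausdorff error bound, with a large enough constant. Remark 5 treats the reading in which $\epsilon_n$ is the realized error.

## Conclusion

The guarantee follows from two facts. Neighbor counts at a fixed radius detect small differences in density, and a band of width $t$ on either side of the boundary has mass at least of order $t$. Both hold on manifolds and under noise, so one argument serves all three settings.

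# Appendix

## A Supporting Results for Theorem 1

Constants $c,C>0$ depend only on $F$ and $\alpha$, and may change from line to line unless they carry a subscript. Put $L=\log(5n/\delta)$. We use the Chernoff bounds for $Z\sim\mathrm{Bin}(n,q)$ with mean $m$:
$$\mathbb P(Z\le m-s)\le e^{-s^2/(2m)},\qquad \mathbb P(Z\ge m+s)\le e^{-s^2/(2m+2s)}.$$
We also use Hoeffding's bound $e^{-2s^2/n}$ for either tail.

Since $F_M(f=0)=0$, we have $\lambda>0$. Let $v_d$ be the volume of the unit $d$-ball, and define the radius $r(\mu)$ by
$$(1-\eta)\,\mu\,v_d\,r(\mu)^d=k/n.$$
Let $\kappa=0$ in setting (i), and $\kappa=1$ otherwise. The first lemma does not use Assumption 1.

**Lemma 1 (Fixed-radius test).** *There is a constant $A$ with the following property. Let $\mu\in[\lambda/2,2\lambda]$, $r=r(\mu)$, and $A(\sqrt{L/k}+\kappa r)\le u\le\lambda/2$. With probability at least $1-\delta/5$, every $x\in X$ satisfies:*

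*(a) If $x\in M$ and $f\ge\mu+u$ on $B(x,r)\cap M$, then $r_k(x)\le r$.*

*(b) If $f\le\mu-u$ on $B(x,r)\cap M$, which may be empty, then $r_k(x)>r$.*

*Proof.* Taking $A$ large makes $\kappa r$ small. Write $B=B(x,r)$. We claim that
$$\mathrm{vol}(B\cap M)\le(1+C\kappa r)v_dr^d\ \ (x\in\mathbb R^D),\qquad \mathrm{vol}(B\cap M)\ge(1-C\kappa r)v_dr^d\ \ (x\in M).\tag{3}$$
This is trivial in setting (i). Otherwise, by smoothness and compactness, within a fixed distance of any $z\in M$ the manifold is the graph of a map $g$ over its tangent space, with $g(0)=0$ and $\|Dg(v)\|\le C|v|$. If $z\in B\cap M$, then $B\cap M$ is a piece of this graph with area element between $1$ and $1+Cr$. Its projection lies in a $d$-ball of radius $r$. When $z=x$, the projection contains a $d$-ball of radius $r-Cr^2$. This proves (3).

The noise contributes $\eta F_E(B)\le C\kappa r^{d+1}\le C\kappa r\cdot k/n$. Put $w=u/(2\mu)\le1/2$. For $A$ large, $C\kappa r\le w/2$ and $w^2k\ge8L$. Hence
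$$\begin{aligned}nF(B)&\ge(1+2w)(1-w/2)k\ge(1+w)k&&\text{in case (a)},\\ nF(B)&\le\big((1-2w)(1+w/2)+w/2\big)k\le(1-w)k&&\text{in case (b)}.\end{aligned}$$

Condition on one sample point being $x$. Then $|X\cap B|$ has law $1+\mathrm{Bin}(n-1,F(B))$, so it can be coupled to lie between $Z$ and $Z+1$, where $Z\sim\mathrm{Bin}(n,F(B))$. Thus (a) fails with probability at most $\mathbb P(Z\le k)\le e^{-w^2k/3}$. Since $wk\ge2$, (b) fails with probability at most $\mathbb P(Z\ge k-wk/2)\le e^{-w^2k/8}$. The cases are exclusive, and both bounds are at most $e^{-L}=\delta/(5n)$. Sum over the $n$ points. ∎

Now impose Assumption 1. The quantile $\lambda$ lies in the range of $f$, because that range is compact. By part 2, a point where $f=\lambda$ lies on $\partial H$, so $\partial H\neq\emptyset$. The depth $\sigma$ is $2$-Lipschitz and has the same sign as $f-\lambda$. Write $H_s=\{x\in M:\sigma(x)\ge s\}$.

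**Lemma 2 (Mass near the boundary).** *There is a constant $c_0\in(0,1/2]$ such that for all small $t>0$, with $T_t=\{x:0<d(x,M)\le c_0t\}$,*
$$F(H_{-t})\ge1-\alpha+c_0t,\qquad F(H_t\cup T_t)\le1-\alpha-c_0t.$$

*Proof.* On $M$ we have $F=(1-\eta)F_M$. Since $(1-\eta)(1-\widetilde\alpha)=1-\alpha$, the definition of $\lambda$ gives
$$F(\sigma>0)\le1-\alpha\le F(\sigma\ge0).$$

Around a point of $\partial H$, use a bi-Lipschitz chart to identify a neighborhood on which $f\ge\lambda/2$ with an open ball in $\mathbb R^d$. This ball contains a point of negative depth and, by part 3, a point of positive depth. Thicken the segment between them to a thin cylinder. By continuity, each segment of the cylinder parallel to its axis runs from $\sigma<-c$ to $\sigma>c$. As $\sigma$ is Lipschitz, each such segment has length at least $ct$ in both $\{-t<\sigma<0\}$ and $\{0<\sigma<t\}$. By Fubini's theorem, both bands have mass at least $c_1t$. Therefore $F(H_{-t})\ge1-\alpha+c_1t$ and $F(H_t)\le1-\alpha-c_1t$.

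If $\eta=0$, then $F(T_t)=0$. Otherwise $M$ is covered by $O(s^{-d})$ balls of radius $s=c_0t$, and doubling them covers $T_t$. So $F(T_t)\le Cs^{D-d}\le Cc_0t$. Take $c_0=\min\{1/2,\ c_1/(1+C)\}$. ∎

## B Proof of Theorem 1

Let $t=K\Delta$ for a large constant $K$. We may assume that $t$ is below any fixed positive constant. Otherwise the theorem is trivial, since $H$ and $\widehat H$ are nonempty subsets of the bounded support of $F$.

At distance $r_c$ or more from $\partial H$, both $|\sigma|$ and $|f-\lambda|$ are bounded away from zero, by continuity and compact support. Put $u=\hat C(2t)^\beta$ and $b=2(3\hat C/\check C)^{1/\beta}$. For small $t$, part 1 of Assumption 1 then gives, on all of $M$,
$$|\sigma|\le2t\ \Rightarrow\ |f-\lambda|\le u,\qquad\quad|\sigma|\ge bt\ \Rightarrow\ |f-\lambda|\ge3u.\tag{4}$$

Our two radii are
$$r=r(\lambda+2u),\qquad R=r(\lambda-2u).$$
Both are $O((k/n)^{1/d})$. The definition of $\Delta$ gives $(k/n)^{1/d}\le\Delta$ and $\sqrt{L/k}+\kappa(k/n)^{1/d}\le2\Delta^\beta$. So for $K$ large, $r<R\le c_0t$, and Lemma 1 applies to both radii with this $u$. In particular, points of $M$ within distance $R$ of each other differ in depth by at most $t$.

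By Lemma 2 and Hoeffding's bound, each inequality in
$$|X\cap(H_t\cup T_t)|<(1-\alpha)n\le|X\cap H_{-t}|\tag{5}$$
fails with probability at most $e^{-2nc_0^2t^2}\le\delta/5$. Assume that (5) holds, along with the conclusions of Lemma 1 for both radii.

**Step 1: Kept points are near $H$.** If $x\in X\cap H_{-t}$, then $f\ge\lambda-u$ on $B(x,R)\cap M$ by (4), so $r_k(x)\le R$ by Lemma 1(a). By (1) and (5), $\varepsilon\le R$.

Every kept point $x$ thus has $r_k(x)\le R$. By Lemma 1(b), some $y\in B(x,R)\cap M$ has $f(y)>\lambda-3u$. Then $\sigma(y)>-bt$ by (4), so $d(x,H)\le(b+1)t$.

**Step 2: Deep points are kept.** If $x\in X$ has $r_k(x)\le r$, then by Lemma 1(b) some $y\in B(x,r)\cap M$ has $f(y)>\lambda+u$. Then $\sigma(y)>2t$ by (4), so $x\in H_t\cup T_t$. By (1) and (5), $\varepsilon>r$.

If $x\in X\cap H_{(b+1)t}$, then $f\ge\lambda+3u$ on $B(x,r)\cap M$ by (4). Lemma 1(a) gives $r_k(x)\le r<\varepsilon$, so $x$ is kept.

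**Step 3: Deep points cover $H$.** Let $S$ be a maximal subset of $H_{(b+2)t}$ with pairwise distances greater than $t$. The sets $B(z,t/2)\cap M$, $z\in S$, are disjoint and lie in $H_{(b+1)t}$. By (3), each has mass at least $ct^d\ge k/n\ge L/n$, since $K$ is large and $\Delta\le1$. Hence $|S|\le n$. Except with probability $ne^{-L}=\delta/5$, each of these sets contains a sample point, which is kept by Step 2.

By part 3 of Assumption 1, every point of $H$ is within $(b+2)t/\rho$ of $H_{(b+2)t}$. It is therefore within $(b+2)t/\rho+3t/2$ of $\widehat H$.

Steps 1 and 3 give $d_H(H,\widehat H)\le Ct$. We excluded five events, each of probability at most $\delta/5$. ∎

**Remark 4.** The proof also covers two variants.

- The bound holds for all $k$ simultaneously. Use $2L$ in place of $L$ and take a union bound over $k$ in Lemma 1 and Step 3. The event (5) depends only on $t$. Round $t$ up to a multiple of $K\sqrt{\log(5/\delta)/n}$ and sum the Hoeffding bounds over these multiples.
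- The definition in [1] allows $\alpha=\eta=0$, with $H$ the support. Nothing is then discarded, and Step 3 alone suffices, since its sets have mass at least $ct^{d+\beta}\ge L/n$.

## C Proof of Theorem 2

By the Chernoff bound, every class has at least $pn/2$ points, except with probability $|\mathcal Y|e^{-pn/8}\le\delta/2$. Condition on the labels and apply Theorem 1 to each class with confidence parameter $\delta/(2|\mathcal Y|)$. For $C$ large, with overall probability at least $1-\delta$,
$$e:=\max_\ell d_H(M_\ell,\widehat H_\ell)\le\gamma\epsilon_n/3.$$
The rest is deterministic. Fix $x$ and $h$, and drop the argument $x$. Put $\theta=1-\gamma$, $a_\ell=d(x,M_\ell)$ and $\hat a_\ell=d(x,\widehat H_\ell)$, so that $|a_\ell-\hat a_\ell|\le e$.

No label is more likely than $h^*$, so the margin condition gives $a_\ell\ge\theta a_{h^*}$ for every $\ell$. Hence $\hat a_\ell\ge\theta\hat a_{h^*}-2e$. If $h=h^*$, set $(i,j)=(\widetilde h,h)$. If $h\ne h^*$, set $(i,j)=(h,\widetilde h)$ and note that $\hat a_{h^*}\ge\hat a_{\widetilde h}$. In both cases,
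$$\hat a_i\ge\theta\hat a_j-2e.$$

The contrapositives of the two implications both read $\hat a_i/\hat a_j\ge\theta-w$, where $w=\epsilon_n/(a_j+\epsilon_n)$. This is trivial if $w\ge\theta$. Otherwise
$$w\hat a_j\ge wa_j-e=(1-w)\epsilon_n-e>\gamma\epsilon_n-e\ge2e,$$
and so $\hat a_i\ge(\theta-w)\hat a_j$. ∎

**Remark 5.** Suppose $\epsilon_n$ is instead read as the realized error $e$. The calculation in [1] is
$$\frac{a_i-e}{a_j+e}=\frac{a_i}{a_j}-\frac{e}{a_j+e}\Big(\frac{a_i}{a_j}+1\Big).$$
If $h=h^*$, take $(i,j)=(\widetilde h,h)$. Then $a_i/a_j\ge\theta$ and the left side is at most $\xi$, which gives the first printed implication. If $h\ne h^*$, take $i=h$ and let $j$ minimize $a_\ell$ over $\ell\ne h$. Then $a_i/a_j\ge\theta$ and the left side is at most $1/\xi$. This gives the second printed implication with $M_j$ in place of $M_{\widetilde h}$, which is no change for two classes.

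With more classes, $j$ and $\widetilde h$ can differ, a case that the proof in [1] omits. Take $e=10$, $\gamma=1/2$, $h=1$, $a=(11,30,15)$ and $\hat a=(1,20,25)$. The second printed hypothesis holds, yet the margin condition permits $h^*=3$. So that version does not follow from Hausdorff accuracy, and we do not claim it.

## D Counterexamples to the Printed Hypotheses

These examples justify Remarks 1 and 2. The proofs above do not use them.

### D.1 Regularity

Let $M$ be the line, or a circle of diameter less than $1$ with or without noise. Let $U$ be a union of two short open arcs with disjoint closures. Let $H\supsetneq\overline U$ be one of the compact sets below, and take
$$f(x)\ \propto\ \max\{0,\ 1+d(x,M\setminus U)^{1/4}-d(x,H)^{1/4}\}.$$
Choose $\alpha$ so that $F(U)=1-\alpha$. Then $\{f\ge\lambda\}=H$ and $\{f>\lambda\}=U$. With $\beta=1/4$, the three choices are:

- $H$ is an arc containing $\overline U$ in its interior. The assumption printed in [1] holds.
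- $H$ consists of $\overline U$ and the short gap between its arcs. Parts 1 and 3 of Assumption 1 hold.
- $H$ consists of $\overline U$ and a disjoint Smith–Volterra–Cantor set. Parts 1 and 2 hold. Also $\mathrm{vol}(B(x,r)\cap H)\ge\rho r$ for $x\in H$ and small $r$, because each stage-$m$ interval has length $O(2^{-m})$ and carries a share $2^{-m}$ of the Cantor set's positive measure.

Take $k=\lfloor n^{0.3}\rfloor$, which for large $n$ lies in both (2) and the printed range. Apply Lemma 1 with $\delta=1/n$, $u=\lambda t^{1/4}/2$ and $\mu=\lambda+u$, where $t=n^{-0.55}$. This is allowed because $u\asymp n^{-0.1375}\gg\sqrt{L/k}+r$, where $r\asymp n^{-0.7}\ll t$. Sample points in $U'=\{x\in M:d(x,M\setminus U)\ge2t\}$ then have $r_k\le r$, and those farther than $r$ from $U$ have $r_k>r$.

Now $F(U')=1-\alpha-o(n^{-1/2})$. By the central limit theorem, $U'$ contains at least $(1-\alpha)n$ sample points with probability tending to $1/2$. In that case $\varepsilon\le r$, so $\widehat H$ lies within $r$ of $U$. Thus $d_H(H,\widehat H)$ stays bounded away from zero with probability at least $1/2-o(1)$.

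### D.2 The Range of $k$

Let $M$ consist of two disjoint unit circles in $\mathbb R^2$, each with density $f=\lambda(1+\frac12\sin\phi\,|\sin\phi|)$ in the angle $\phi$, where $\lambda=1/(4\pi)$. Let the noise density be continuous, equal to a positive constant near the first circle, and zero near the second. Choose $\alpha$ so that $H$ consists of the two upper semicircles. Assumption 1 holds with $\beta=2$, and (2) reads $k\lesssim n^{2/3}(\log n)^{1/3}$. Suppose instead that $n^{2/3}(\log n)^{1/3}\ll k\ll n$.

A small ball of radius $r$ centered on $M$ cuts out an arc of length $4\arcsin(r/2)$. Its noise mass is $ar^2$ on the first circle, for a constant $a>0$, and zero on the second. Define $r\asymp k/n$ by
$$4(1-\eta)\lambda\arcsin(r/2)+ar^2/2=k/n.$$
Let $z_j$ be an endpoint of $H$ on circle $j$, and put $s=c\sqrt r$. For $x\in M\cap B(z_j,s)$,
$$F(B(x,r))=k/n\pm ar^2/2+O(rs^2),$$
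with the plus sign for $j=1$ and the minus sign for $j=2$. For small $c$, these masses differ from $k/n$ by a relative amount $w\asymp k/n$, and $w^2k\gg\log n$. By the Chernoff step of Lemma 1, with probability tending to $1$, all sample points in $M\cap B(z_1,s)$ have $r_k\le r$, and all those in $B(z_2,s)$ have $r_k>r$.

If $\varepsilon<r$, nothing within $s$ of $z_2$ is kept. If $\varepsilon\ge r$, every sample point in $M\cap B(z_1,s)$ is kept. Since $ns\to\infty$, with probability tending to $1$ one of these points is at least $s/2$ from $H$. In both cases,
$$d_H(H,\widehat H)\ \ge\ s/2\ \asymp\ (k/n)^{1/2}\ \gg\ n^{-1/2}+(\log n/k)^{1/4}.$$
So the third term in Theorem 1 is attained, and the rate of [1, Theorem 3] fails beyond (2). The printed maximum would admit $k\asymp n^{3/4}$, and the printed logarithmic exponent would admit $k\asymp n^{2/3}\log n$. Each must therefore be corrected.
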